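# A Minimum Load for Phase-Locked Recall of Random Patterns in Honeycomb Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential memory must hold its patterns and also move between them. In the oscillator memory of Guo and Pasqualetti, an attention vector produces this motion by mixing the coupling weights of the stored patterns, and a honeycomb network with $m$ cycles can recognize exponentially many uniformly random patterns. We ask whether it can move between those patterns, for a fixed cycle length $n_c$ and a common winding number $w$. For $w=1$ and at most $c\log m$ patterns, we prove that with high probability no attention signal carries the phases from one memory to another. For any number of patterns, the same holds for a transition that attends only to its two endpoints. For every admissible $n_c$ and $w$, we then find how many patterns must be stored before the memories are joined by paths of stable phase-locked configurations. The threshold is $m^{1/2}$ if $n_c=5$, $m^{2/5}$ if $n_c=4w+1\ge9$, and $m/\log m$ otherwise. With high probability, no two memories are joined well below the threshold, and all are joined well above it. Storing one additional, evenly spaced pattern joins all memories at every load.

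## 1 Introduction

The capacity of an associative memory is normally an upper limit. A lightly loaded network works, and interference destroys recall once too many patterns are stored. A sequential memory has a further requirement, because the state must travel from each pattern to the next.

Guo and Pasqualetti (2026) proposed an architecture that avoids interference between stored patterns. Each memory is a phase-locked configuration of a Kuramoto network and has its own weight vector. An attention vector forms a convex combination of these weights, and a gate slows the attention whenever the phases move. They prove that exponentially many random patterns can be told apart, and they ask for a complementary upper bound on the capacity.

Their capacity measures recognition, and their analysis assumes that the transitions succeed. In this paper we examine the transitions. A mixture of two valid weight vectors need not support the winding number of the patterns, and a long random network contains many cycles where it does not. The remaining memories can help, because their weights can be combined into a nearly uniform coupling that protects those cycles. Phase-locked recall therefore imposes a *lower* limit on the number of stored patterns.

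### Main contributions

We use the graph, the weights and the random patterns of Guo and Pasqualetti, with the same winding number $w$ on all $m$ cycles. The cycle length $n_c$ is fixed, and $M$ is the number of patterns.

First, we prove an obstruction that applies to every attention mechanism (Theorem 3.1). If $w=1$ and $M\le c\log m$, then with high probability a network started at one memory never approaches another. This covers their three-timescale system for all routing matrices, contexts and time constants. For larger $M$ it rules out transitions that attend only to the current and the next memory.

Second, and as our main result, we determine the order of the minimum load for all admissible $n_c$ and $w$ (Theorem 4.1). Here the attention may use all stored patterns, and the phases must remain at a stable phase-locked configuration. The threshold is $m^{1/2}$, $m^{2/5}$ or $m/\log m$, with matching lower and upper bounds in each case.

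Third, one deterministic pattern added to the library provides such transitions for every $m$ and $M$ (Corollary 2.4). Our positive results construct attention paths. We do not claim that a fixed routing matrix generates them.

### Related work

Sequence capacity has been studied for dense Hopfield networks by Chaudhry et al. (2023), Karuvally et al. (2025) and Mishima et al. (2026), and numerically for input-driven networks by Betteti et al. (2026). These works concern the largest feasible load. The honeycomb memory of Ogranovich et al. (2026) has fixed weights and encodes patterns in winding numbers. We know of no earlier minimum-load theorem for these models.

A second line of work concerns phase locking and its control. Menara et al. (2022) design weights for prescribed phase patterns, and Zhang and Cornelius (2025) steer networks by switching among given couplings. Our description of a single cycle adapts the loop-flow analysis of Delabays et al. (2016), who show that a stable configuration has at most one phase difference beyond $\pi/2$. See also Ferguson (2017).

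Finally, we use known methods for random convex hulls. One is the relation between half-space depth and hull membership (Hayakawa et al., 2021). Another is the small-ball method of Mendelson (2015), combined with a width estimate in the style of Chandrasekaran et al. (2012). The local energy balance in Theorem 3.1 is in the spirit of Gallay and Slijepčević (2001).

## 2 Moving between memories by mixing weights

The honeycomb graph $\mathcal G_m^{n_c}$ is a chain of $m$ cycles of length $n_c\ge5$. The last node of each cycle is the first node of the next. We orient each cycle from its first node through the others to its last node, and back along one *closing edge*. The phase difference along edge $e$ is $\delta_e$.

Fix an integer $w$ with $0<w<n_c/4$. Negative $w$ is equivalent under $\theta\mapsto-\theta$. The patterns on one cycle form the set
$$P_w=\Big\{x\in(0,\pi/2)^{n_c}:\ \sum_e x_e=2\pi w\Big\}.$$
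The memories $\boldsymbol\delta^1,\dots,\boldsymbol\delta^M$ are independent and uniform on $P_w^m$, and $\boldsymbol\delta^k_\ell$ is the part of memory $k$ on cycle $\ell$. For an attention signal $\alpha(t)$ in the probability simplex $\Delta^M$, the phases obey
$$\dot\theta_i=\sum_j a_{ij}(\alpha(t))\sin(\theta_j-\theta_i),\qquad \boldsymbol a(\alpha)=\sum_k\alpha_k\boldsymbol a^k,\qquad a^k_e=\csc\delta^k_e. \tag{1}$$
This is the fast layer of Guo and Pasqualetti, with time measured in units of $\tau_\theta$. Their other two layers act on the phases only through $\alpha(t)$. We write $b_1,\dots,b_M$ for the vertices of $\Delta^M$. Positive constants $c,C$ depend only on $n_c$ and $w$ and may change from line to line.

A configuration is an equilibrium exactly when $a_e\sin\delta_e$ is constant on each cycle. Its stability is governed by the form $\sum_e a_e\cos(\delta_e)\,\xi_e^2$ on the vectors $\xi$ that sum to zero on each cycle. We call the equilibrium *weakly stable* if this form is positive semidefinite, as it is at every Lyapunov stable equilibrium. If the form is positive definite, the equilibrium is exponentially stable up to a common rotation.

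**Definition 2.1 (Locked transition).** A *locked transition* from memory $i$ to memory $j$ is a continuous path $(\alpha(s),\boldsymbol\delta(s))$ from $(b_i,\boldsymbol\delta^i)$ to $(b_j,\boldsymbol\delta^j)$ along which $\boldsymbol\delta(s)$ is a weakly stable equilibrium for the weights $\boldsymbol a(\alpha(s))$.

This is the motion of a network that stays locked while its attention changes slowly. The next lemma records the constraints on it.

**Lemma 2.2 (Constraints on one cycle).** *Along a locked transition, each cycle satisfies*
$$\delta_e\in(0,\pi),\qquad \sum_e\delta_e=2\pi w,\qquad a_e\sin\delta_e=J>0,\qquad \delta_e+\delta_f\le\pi\quad(e\ne f), \tag{2}$$
*where $J$ does not depend on $e$. These conditions imply $\delta_e<\pi/2$ whenever $a_e>\min_f a_f$.*

*Proof.* Lift the phase differences continuously, so that their sum stays $2\pi w$. Initially $J=1$, and all $\delta_e$ stay in $(0,\pi)$ while $J>0$. Testing stability with $\xi_e=1$ and $\xi_f=-1$ gives $\cot\delta_e+\cot\delta_f\ge0$, that is, $\delta_e+\delta_f\le\pi$. At a first zero of $J$, every $\delta_e$ would be $0$ or $\pi$, with at most one equal to $\pi$. This contradicts the value of the sum. Finally, $\delta_e\ge\pi/2$ implies $\sin\delta_f\le\sin\delta_e$, and hence $a_f\ge a_e$, for all $f$. ∎

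As an example, take the pentagon patterns $(85^\circ,85^\circ,85^\circ,85^\circ,20^\circ)$ and $(85^\circ,85^\circ,85^\circ,20^\circ,85^\circ)$. The average of their weights is approximately $(1.004,1.004,1.004,1.964,1.964)$. Under (2), the first three angles sum to at most $270^\circ$, and each of the last two is below $32^\circ$. The total is less than $360^\circ$, so direct interpolation is not a locked transition.

We next give a sufficient condition. For $x\in P_w$, let $d_1\le\dots\le d_{n_c}$ be the deficits $\pi/2-x_e$ in increasing order. Define the *margin* $\mu(x)$ by
$$z(x)=\max_{e\ge3}\ \cos d_e\tan\frac{d_e}2,\qquad \mu(x)=\frac{z(x)\sqrt{d_2d_3}}{4n_c}.$$
A mixture $u\in\Delta^M$ is *adapted* to memory $i$ if, on every cycle $\ell$,
$$\max_e a_e(u)\le\big(1+\mu(\boldsymbol\delta^i_\ell)\big)\min_e a_e(u). \tag{3}$$

**Lemma 2.3 (Transitions through nearly uniform weights).** *If $u^i$ and $u^j$ are adapted to memories $i$ and $j$, then the polygonal path $b_i\to u^i\to u^j\to b_j$ carries a locked transition whose equilibria are all exponentially stable.*

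The proof is in the Appendix. By the standard theory of slowly varying systems (Khalil, 2002), the solution of (1) tracks such a transition as closely as desired when the path is traversed slowly enough. Constant weights satisfy (3) for every pattern, which gives the following repair.

**Corollary 2.4 (One resting pattern).** *Suppose the library contains the pattern with $\delta_e=2\pi w/n_c$ on every edge. Then any two memories in $P_w^m$ are joined, through this pattern, by a locked transition of exponentially stable equilibria.*

In the rest of the paper the library contains only the random patterns.

## 3 Failure of recall under arbitrary attention

The example above excludes one slow path. It leaves open whether an abrupt switch or a feedback law could reach the target, possibly after a phase slip. The next theorem excludes all of these for $w=1$, which is the only possible value when $n_c\le8$. Distances between angles are taken modulo $2\pi$.

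**Theorem 3.1 (No attention signal retrieves a second memory).** *Let $w=1$ and $n_c\ge5$. There is $c\in(0,1)$ such that, for all $m$ and $M\ge2$, the following holds with probability at least $1-M\exp(-c^Mm)$. For all $i\ne j$, every measurable signal $\alpha:[0,\infty)\to\Delta^M$, and every solution of (1) with $\|\boldsymbol\delta(0)-\boldsymbol\delta^i\|_\infty\le c$,*
$$\#\{e:\ |\delta_e(t)-\delta^j_e|\ge c\}\ \ge\ c^Mm\qquad\text{for all }t\ge0.$$
*The conclusion persists if each weight is perturbed by a measurable function of time bounded by $c$.*

The signal may depend on the patterns and on the state. The proof, in the Appendix, constructs a block of cycles of fixed length that cannot reach its target, whatever forces the rest of the network exerts on it.

**Corollary 3.2 (Small libraries and direct transitions).** *Let $w=1$. There is $c'>0$ such that each statement below holds with probability tending to one as $m\to\infty$.*

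1. *If $M\le c'\log m$, no solution of (1) that starts at a memory comes within distance $c'$ of another memory.*
2. *If $M\le e^{c'm}$, then for all $i\ne j$, every solution that starts at $\boldsymbol\delta^i$ and has $\alpha_i+\alpha_j\equiv1$ satisfies $\|\boldsymbol\delta(t)-\boldsymbol\delta^j\|_2\ge c'\sqrt m$ at all times. For one prescribed pair $i,j$, no restriction on $M$ is needed.*

*Proof.* For the first statement, choose $c'$ so that $c^M\ge m^{-1/2}$. For the second, apply Theorem 3.1 to each pair and take a union bound. ∎

These results do not contradict the recognition bound of Guo and Pasqualetti, and their softmax may still give the correct label to an inexact state. What fails is convergence to the next pattern. Their switching theorem has a reachability condition and an energy condition. The reachability condition holds for every pair in $P_w^m$, so Theorem 3.1 shows that it does not suffice by itself.

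## 4 Minimum load for phase-locked recall

We now allow any admissible $w$ and ask how large the library must be for locked transitions to exist. Define
$$M_*(m)=\begin{cases}m^{1/2},& n_c=5,\\ m^{2/5},& n_c=4w+1\ge9,\\ m/\log m,& n_c\ge4w+2.\end{cases}$$

**Theorem 4.1 (Minimum load).** *Fix $n_c$ and $w$, and let $M=M(m)\ge2$. With probability tending to one as $m\to\infty$:*

1. *if $M/M_*\to0$, no two distinct memories are joined by a locked transition;*
2. *if $M/M_*\to\infty$, every two memories are joined by a locked transition of exponentially stable equilibria, whose attention path consists of three line segments.*

The three regimes reflect the tails of the weights and of the margin. When $n_c=4w+1$, set $p=2$ for $w=1$ and $p=3$ for $w\ge2$, so that $M_*=m^{2/(p+2)}$. For a set $I\supseteq\{1,2,3\}$ of edges of a cycle, call $x\in P_w$ *$(I,d)$-critical* if $x_e\ge\pi/2-d$ on $I$ and $x_e\le\pi/2-1/n_c$ off $I$.

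**Lemma 4.2 (Tail estimates on one cycle).** *Let $x$ be uniform on $P_w$.*

1. *If $n_c=4w+1$, then $\Pr[\csc x_e>t]\le Ct^{-4w}$ and $\Pr[\mu(x)<t]\le Ct^p$.*
2. *If $n_c\ge4w+2$, then $\Pr[\csc x_e>t]\le C/t$ and $\Pr[\mu(x)<t]\le Ct^{4/3}$. Also $\Pr[\csc x_2>t,\ \csc x_1\le2n_c]\ge c/t$ for $t\ge1$.*
3. *For small $d$, the pattern $x$ is $(I,d)$-critical with probability at least $cd^{|I|}$ when $I=\{1,2,3\}$, and also when $n_c=5$ and $I=\{1,2,3,4\}$.*

The proof is in the Appendix. Informally, for $n_c=4w+1$ an average of $M$ weight vectors is uniform up to $M^{-1/2}$. About $mM^{-p/2}$ cycles need better accuracy, and the attention has $M$ parameters with which to supply it. For $n_c\ge4w+2$ the weights are heavy-tailed, and about $m/\log m$ cycles need a correction.

We use three standard tools (Rosenthal, 1970; Vapnik and Chervonenkis, 1971; Boucheron et al., 2013).

**(T1)** For a sum $X$ of independent centered variables $X_k$ and $s\ge2$,
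$$\mathbb E|X|^s\le C_s\Big((\mathbb EX^2)^{s/2}+\sum_k\mathbb E|X_k|^s\Big).$$
If $\mathbb E|X_k|^3\le C(\mathbb EX_k^2)^{3/2}$ for all $k$, the Hölder and Paley–Zygmund inequalities then give $\Pr[X\ge c(\mathbb EX^2)^{1/2}]\ge c$.

**(T2)** Take $h\ge C_\varepsilon D$ independent points in $\mathbb R^D$, not necessarily identically distributed. With probability at least $1-e^{-c_\varepsilon h}$, the fraction of points in every intersection of two half-spaces is within $\varepsilon$ of its expectation.

**(T3)** Let $Z^1,\dots,Z^h$ be independent copies of an integrable vector $Z$. Let $Y$ be bounded and let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz. Put
$$\Gamma=\sup_{y\in Y}\Big(\mathbb E\chi(\langle y,Z\rangle)-\frac1h\sum_k\chi(\langle y,Z^k\rangle)\Big),\qquad \widetilde Z=\frac1h\sum_k\epsilon_kZ^k,$$
where the $\epsilon_k$ are independent uniform signs. Then $\mathbb E\Gamma\le2\,\mathbb E\sup_Y\langle y,\widetilde Z\rangle$ and $\Pr[\Gamma\ge\mathbb E\Gamma+t]\le e^{-2ht^2}$.

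### 4.1 Below the threshold: critical cycles

A critical cycle tolerates added weight only if that weight is almost equal on its critical edges.

**Lemma 4.3 (Tolerance of a critical cycle).** *There are $c_0,C_0>0$ with the following property. Let $d,\sigma\le c_0$, let $x$ be $(I,d)$-critical, and put $R=\sum_{e\notin I}x_e$. If (2) has a solution for weights $a_e=\csc x_e+V_e$ with $V\ge0$ and $V_1\le\sigma$, then*
$$V_2-V_1\le C_0(d+\sigma R)^2.$$

*Proof.* We have $J\le a_1\le1+d+\sigma$. For $e\notin I$ and small $c_0$, we have $a_e\ge\sec(1/n_c)>a_1$, so $\delta_e<\pi/2$. Since $\sin\delta_e\le(1+d+\sigma)\sin x_e$ and $x_e$ is bounded away from $\pi/2$, it follows that $\delta_e-x_e\le C(d+\sigma)x_e$. Put $r_e=\pi/2-\delta_e$. The vectors $\delta$ and $x$ have the same sum, so
$$\sum_{e\in I}r_e\le\rho:=C(d+\sigma R).$$
By (2), any two or more of the $r_e$ have a nonnegative sum. Because $|I|\ge3$, this gives $r_e\le\rho$ on $I$, and also $-r_2\le r_1\le\rho$. Thus $a_2=J\sec r_2\le a_1+C\rho^2$. Finally, $\csc x_1-\csc x_2\le\sec d-1\le d^2$. ∎

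*Proof of Theorem 4.1(1).* Fix $i$ and $S>0$. Every attention path from $b_i$ to another vertex contains a point at which the ratios $u_k=\alpha_k/\alpha_i$, $k\ne i$, sum to $S$. The weights there are proportional to $\boldsymbol a^i+V$, where $V=\sum_{k\ne i}u_k\boldsymbol a^k$. We choose $S$ so that every such $u$ violates Lemma 4.3 on some cycle.

*Case $n_c=4w+1$.* Fix $u$ and a cycle. The differences $a^k_2-a^k_1$ are independent and centered, with positive variance and finite third moment. By (T1), there is $c_1>0$ such that
$$V_2-V_1\ge c_1\|u\|_2\ge c_1SM^{-1/2}$$
with probability at least $c_1$. Take $S=c_2\sigma$, with $c_2$ so small that Markov's inequality gives $\Pr[V_1>\sigma]\le c_1/2$. Then the event
$$V_1\le\sigma,\qquad V_2-V_1\ge c_1c_2\,\sigma M^{-1/2} \tag{4}$$
has probability at least $c_1/2$. For a small constant $c_3$, choose the parameters as follows.

- If $n_c=5$, take $I=\{1,2,3,4\}$, $\sigma=c_0$ and $d=c_3M^{-1/4}$. Here $R\le4d$.
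- Otherwise take $I=\{1,2,3\}$ and $\sigma=d=c_3M^{-1/2}$.

In both cases $C_0(d+\sigma R)^2<c_1c_2\sigma M^{-1/2}$. Hence (4) excludes (2) on any cycle where memory $i$ is critical.

By Lemma 4.2 and Chernoff's bound, there are at least $cmM^{-p/2}$ such cycles, except with probability $\exp(-cmM^{-p/2})$. Their number divided by $M$ tends to infinity. Their locations depend only on memory $i$, and (4) is an intersection of two half-spaces in the data $(a^k_1,a^k_2)_{k\ne i}$. By (T2), every $u$ satisfies (4) on some critical cycle, except with probability $\exp(-cmM^{-p/2})$. The sum of these failure probabilities over $i$ tends to zero.

*Case $n_c\ge4w+2$.* Take $I=\{1,2,3\}$ and a constant $\sigma=d$ so small that $C_0(d+2\pi w\sigma)^2<\sigma$. Put $S=c_2/\log m$. Round each coordinate of $u$ down to a multiple $u_k^-$ of $S/(2M)$, and set $u_k^+=u_k^-+S/(2M)$. There are at most $8^M$ possible vectors $u^-$. They satisfy $\sum_k u_k^-\ge S/2$ and $\sum_k u_k^+\le3S/2$.

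Fix $u^-$ and a cycle. Let $E_k$ be the event
$$u_k^-a_2^k\ge2\sigma,\qquad a_1^k\le2n_c,\qquad \sum_{j\ne i,k}u_j^+(a_1^j+a_2^j)\le\sigma/2.$$
With probability at least $3/4$, all weights in the last sum are at most $CM$. Truncated at that level, the sum has mean at most $CS\log(CM)$, which is below $\sigma/8$ for small $c_2$. The last condition therefore has probability at least $1/2$. By independence and Lemma 4.2, $\Pr[E_k]\ge cu_k^-$.

The events $E_k$ are disjoint. For large $m$, each implies $V_1\le\sigma$ and $V_2\ge2\sigma$ for all $u$ between $u^-$ and $u^+$. Independently, memory $i$ is critical on the cycle with probability at least $c$. Each cycle thus excludes all these $u$ with probability at least $c/\log m$. The total failure probability is at most $M8^M\exp(-cm/\log m)$, which tends to zero. ∎

### 4.2 Above the threshold: light-tailed weights

By Lemma 2.3, it is enough to find an adapted mixture for every memory. Fix $i$, write $\mu_\ell=\mu(\boldsymbol\delta^i_\ell)$, and call the other $h=M-1$ memories *helpers*. Let $Z^k$ be $\boldsymbol a^k$ with its mean subtracted on each cycle. These vectors lie in the space $H$ of vectors with zero sum on every cycle.

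*Proof of Theorem 4.1(2) for $n_c=4w+1$.* The hypothesis says that $\omega=mM^{-(p+2)/2}\to0$. All weights are at most $M$ except with probability $CmM^{1-4w}\to0$, and we condition on this event throughout. The conditioning preserves independence across patterns and cycles, the symmetry among the edges of a cycle, and the upper bounds in Lemma 4.2.

Put $Q=\{v\in H:\|v_\ell\|_2\le\mu_\ell/2\text{ for all }\ell\}$. All weights are at least $1$, so a mixture $u$ is adapted to $i$ whenever $\sum_k u_kZ^k\in Q$. The support function of $Q$ is $\|y\|_\mu=\frac12\sum_\ell\mu_\ell\|y_\ell\|_2$. For every unit vector $y\in H$ and every $g\in H$,
$$\langle y,g\rangle\le\|y\|_\mu+\operatorname{dist}(g,Q). \tag{5}$$

*Step 1: random averages are close to $Q$.* Let $g$ be either $2\bar Z$, where $\bar Z$ is the average over the helpers, or the signed average $\widetilde Z$ of (T3). If $w=1$, the truncated weights have sixth moment at most $CM^2$. If $w\ge2$, they have bounded seventh moment. Hence (T1) and Jensen's inequality give $\mathbb E\|g_\ell\|_2^s\le CM^{-s/2}$ for $0<s\le p+4$.

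We have $\operatorname{dist}(g,Q)^2=\sum_\ell X_\ell$, where $X_\ell=(\|g_\ell\|_2-\mu_\ell/2)_+^2$. Since $g$ is independent of the margins, Lemma 4.2 gives
$$\mathbb EX_\ell\le C\,\mathbb E\|g_\ell\|_2^{p+2}\le\frac{C\omega}{m},\qquad \mathbb EX_\ell^2\le C\,\mathbb E\|g_\ell\|_2^{p+4}\le\frac{C\omega}{mM}.$$
For $g=2\bar Z$ the $X_\ell$ are independent. For $g=\widetilde Z$ the variables $\mathbb E[X_\ell\mid\mu_\ell]$ are independent. By Chebyshev's inequality, for any fixed $\varepsilon>0$,
$$\operatorname{dist}(2\bar Z,Q)\le\varepsilon,\qquad \mathbb E\big[\operatorname{dist}(\widetilde Z,Q)\mid\boldsymbol\delta^i\big]\le\varepsilon, \tag{6}$$
except with probability $O(\omega/M)$.

*Step 2: no hyperplane separates the helpers from $Q$.* By symmetry, $Z^k$ is centered and its covariance is a multiple of the identity on $H$. This multiple is bounded below. Let $\chi(t)=\min(1,(-t)_+)$. Applying (T1) to the sum over cycles gives a constant $\varepsilon>0$ such that $\mathbb E\chi(\langle y,Z^k\rangle)\ge8\varepsilon$ for every unit $y\in H$. We use this $\varepsilon$ in (6).

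Suppose that (6) holds and that the convex hull of the helpers' vectors misses $Q$. Then some unit $y$ satisfies $\langle y,Z^k\rangle>\|y\|_\mu$ for every helper. Averaging and using (5),
$$2\|y\|_\mu\le\langle y,2\bar Z\rangle\le\|y\|_\mu+\varepsilon.$$
Thus $y$ belongs to $Y=\{y\in H:\|y\|_2=1,\ \|y\|_\mu\le\varepsilon\}$. All the values $\chi(\langle y,Z^k\rangle)$ vanish, so the variable $\Gamma$ of (T3) is at least $8\varepsilon$.

On the other hand, for any $\boldsymbol\delta^i$ satisfying the second inequality in (6), (T3) and (5) give $\mathbb E[\Gamma\mid\boldsymbol\delta^i]\le4\varepsilon$. The conditional probability that $\Gamma\ge8\varepsilon$ is then at most $e^{-cM}$. Summing over $i$, the total failure probability is $O(\omega+Me^{-cM})$, which tends to zero. ∎

### 4.3 Above the threshold: heavy-tailed weights

When $n_c\ge4w+2$, we make the weights exactly uniform on a small set of cycles and rely on averaging for the rest. We use mixtures of helpers in the set $U=\{u\in\Delta^h:u_k\le2n_c/h\text{ for all }k\}$.

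*Proof of Theorem 4.1(2) for $n_c\ge4w+2$.*

*Step 1: exact balancing.* Condition on $\boldsymbol\delta^i$ and on each helper's pattern on each cycle up to cyclic rotation. The rotations remain independent and uniform. Let $F$ be a set of cycles determined by this conditioning, with $|F|\le ch$ for a sufficiently small $c$.

The $n_c$ simultaneous rotations of $Z^k$ sum to zero. Hence $\Pr[\langle y,Z^k\rangle\le0]\ge1/n_c$ for every $y$ supported on $F$. By (T2), except with probability $e^{-ch}$, each such $y$ has at least $h/(2n_c)$ helpers with $\langle y,Z^k\rangle\le0$. The uniform mixture of these helpers lies in $U$. No hyperplane therefore strictly separates $0$ from the compact convex set $\{\sum_k u_kZ^k|_F:u\in U\}$. So some $u\in U$ makes the weights constant on every cycle of $F$.

If $M\ge C_1m$ for a large constant $C_1$, take $F$ to be all cycles. The resulting mixture is adapted to every memory, and the proof is complete. From now on let $M<C_1m$, and put $\Lambda=\log m$.

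*Step 2: averaging on one cycle.* Fix $u\in U$ and a cycle $\ell$, and let $v$ be the mixed weights on that cycle. Weights truncated at $h^{1/4}$ have mean at least $c\log h$. Hoeffding's inequality thus gives $\min v\ge c_1\Lambda$, for a constant $c_1>0$, except with probability $Ce^{-c\sqrt h}$.

Let $A_k$ be the largest weight of helper $k$ on the cycle, and define
$$\nu_\ell=\frac1h\sum_{A_k>h/\Lambda}A_k+\frac1h\Big(\Lambda\sum_{A_k\le h/\Lambda}A_k^2\Big)^{1/2}.$$
In a difference $v_e-v_f$, bound the terms with $A_k>h/\Lambda$ by their absolute values. The other terms are centered under the random rotations, so Hoeffding's inequality applies to them. We obtain $\max v-\min v\le6n_c\nu_\ell$, except with probability $Cm^{-3}$.

Call the cycle *fragile* if $6n_c\nu_\ell>c_1\Lambda\mu_\ell$. This property depends neither on $u$ nor on the rotations. For fixed $u\in U$ we have shown that
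$$\Pr[\ell\text{ is not fragile and violates (3)}]\le Cm^{-3}. \tag{7}$$

*Step 3: few cycles are fragile.* The second term of $\nu_\ell$ has bounded second moment. For the first term, some $A_k$ exceeds $ht$ with probability at most $C/t$. After such terms are removed, it has mean at most $C\log(t\Lambda)$ and variance at most $Ct$. Hence $\Pr[\nu_\ell>t]\le C/t$ for $t\ge C\log\Lambda$. Lemma 4.2 and independence now give
$$\Pr[\ell\text{ is fragile}]\le\Pr\Big[\mu_\ell<\frac{C\log\Lambda}{\Lambda}\Big]+\frac C\Lambda\,\mathbb E\frac1{\mu_\ell}\le\frac C\Lambda.$$
Except with probability $e^{-cm/\Lambda}$, the set $F$ of fragile cycles therefore has size at most $Cm/\Lambda=o(h)$.

*Step 4: conclusion.* Apply Step 1 to $F$, and choose the balancing $u\in U$ of least norm. It depends only on $F$ and the patterns on $F$. Given these data, each other cycle has its original law conditioned on not being fragile, an event of probability at least $1/2$. By (7), it violates (3) with probability at most $Cm^{-3}$. A union bound over the $m$ cycles and the $M<C_1m$ memories completes the proof. ∎

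## 5 Discussion and future work

Separate weight vectors prevent interference while the network rests at a memory, but the patterns still interact during a transition. For uniform random patterns with $w=1$, no redesign of the attention dynamics makes direct transitions work in a large network. Locked transitions require a minimum load, whose order is given by Theorem 4.1. A designer can avoid this requirement by passing through the resting pattern of Corollary 2.4.

Several questions remain. Theorem 3.1 is proved only for $w=1$, and its constant is very small, so it says nothing about networks of the size simulated by Guo and Pasqualetti. Outside the range of that theorem, our lower bound excludes only locked transitions. We do not know whether fast signals that let the phases slip can succeed at loads between $\log m$ and $M_*$. It also remains to find an autonomous routing rule that generates the paths constructed here, and to determine the minimum load for other pattern distributions.

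## Appendix

### Proof of Lemma 2.3

Equilibrium and stability are decided cycle by cycle, so we consider one cycle.

*Step 1: a criterion for a stable equilibrium.* For positive weights $a$ with smallest entry $a_1$, put
$$\Phi_a(\varphi)=\varphi+\sum_{e>1}\arcsin\Big(\frac{a_1}{a_e}\sin\varphi\Big),\qquad 0\le\varphi\le\pi.$$
Each summand is concave, and $\Phi_a(0)=0$. Call $a$ *safe* if $\max\Phi_a>2\pi w$. In that case, evaluate the $n_c$ summands at the smallest root $\varphi$ of $\Phi_a=2\pi w$. They form an equilibrium $\delta(a)$.

Concavity makes this root continuous in $a$. If the smallest weight is tied, then $\Phi_a$ is nonincreasing on $[\pi/2,\pi]$. In that case $\varphi<\pi/2$, and $\delta(a)$ does not depend on which smallest weight is chosen. Thus $\delta(a)$ is continuous on the safe set. Since $\Phi_a$ increases strictly on $[0,\pi/2]$, the weights $\csc x$ are safe for every $x\in P_w$, and $\delta(\csc x)=x$.

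Put $k_e=a_e\cos\delta_e(a)$. Then $k_e>0$ for $e>1$, so the stability form is positive definite if $k_1\ge0$. If $k_1<0$, concavity gives
$$0<\Phi_a'(\varphi)=1+k_1\sum_{e>1}k_e^{-1}.$$
For $\sum_e\xi_e=0$, the Cauchy–Schwarz inequality gives $\sum_{e>1}k_e\xi_e^2\ge\xi_1^2/\sum_{e>1}k_e^{-1}$. The form is therefore again positive definite.

*Step 2: the margin guarantees safety.* We claim that $a=(1-s)\csc x+sv$ is safe whenever $s\in[0,1]$ and $1\le v_e\le1+\mu$, where $\mu=\mu(x)$. Now label the edges by increasing deficit. Put $z=z(x)$ and $\kappa=zd_3/(4n_c)$, so that $\mu\le\kappa\le1$.

Let $\psi(y)=\arccos e^{-y}$. The function $-\log\cos\sqrt t$ is convex, since its Taylor coefficients are nonnegative. Its inverse $\psi^2$ is therefore concave and subadditive, and $\psi$ is concave. Moreover $\psi'=\cot\psi$ and $\psi(y)^2\le2y$, and $\psi(y)^2\ge y$ for $y\le1$.

Consider the flow $J=e^{-s\kappa}\le\min a$, and put $\rho=\psi(s\kappa)$. Then
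$$\rho\le\arccos(J/a_e)\le D_e:=\psi\Big(s\kappa+\log\big[(1-s)\sec d_e+s(1+\mu)\big]\Big),$$
and $D_e$ is nondecreasing in $e$. Evaluating $\Phi_a$ at $\pi/2+\arccos(J/\min a)$ gives
$$\max\Phi_a\ge\frac{n_c\pi}2+\rho-\sum_{e\ge2}D_e. \tag{8}$$

The argument of $\psi$ in $D_e$ is at most $\log\sec d_e+s(\kappa+\mu-1+\cos d_e)$. Bounding $\psi$ by its tangent at $\log\sec d_e$, and using $\cot d_e\le1/d_3$ for $e\ge3$, we get
$$\sum_{e\ge3}(D_e-d_e)\le s\Big(\frac{2n_c\kappa}{d_3}-z\Big)=-\frac{sz}2.$$
For $e=2$, subadditivity gives $D_2^2\le d_2^2+\rho^2+2s\mu$. By the inequality of arithmetic and geometric means,
$$2\rho\,(d_2+sz/2)\ge4s\sqrt{\kappa d_2z/2}\ge2s\mu.$$
Hence $D_2\le d_2+\rho+sz/2$. Substituting both bounds in (8) gives $\max\Phi_a\ge2\pi w+d_1$, which proves the claim.

*Step 3: the path.* Safety is unchanged when the weights are rescaled, so Step 2 covers the first and last segments. On the middle segment, the ratio of the largest to the smallest weight is at most $1+\max(\mu(\boldsymbol\delta^i_\ell),\mu(\boldsymbol\delta^j_\ell))$. Step 2 with $s=1$ covers this segment too. The map $\delta(a)$ supplies the transition. ∎

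### Proof of Theorem 3.1

We construct a block in which many nodes are tied into one heavy cluster. If the cluster is ever pulled quickly, the cycles attached to it have lost energy that they cannot regain. Otherwise the cluster anchors one further cycle, which is then confined away from its target.

*Step 1: the block.* Choose constants in the following order: $\lambda$ small, $\zeta\ll\lambda$, $L$ large, and $\eta$ small. The notation $o(1)$ refers to $\eta\to0$ with the other constants fixed, uniformly in time and in the signal.

On each cycle, call the first $n_c-5$ edges *extra*, label the next four $1,2,3,4$, and label the closing edge $0$. A block consists, in order, of a guard cycle, $L$ buffer cycles, a key cycle and a second guard. It is a *trap for $i$* if all patterns are within $\eta$ of the values below. On the guards these values are $2\pi/n_c$. On the other cycles they are $0$ on the extra edges, and otherwise as in the table.

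| Cycle and patterns | Edges $1,2,3$ | Edge $4$ | Edge $0$ |
|---|---|---|---|
| Buffer, all patterns | $\pi/2$ | $\pi/2$ | $0$ |
| Key, pattern $i$ | $\pi/2-4\lambda$ | $\pi/2$ | $12\lambda$ |
| Key, all other patterns | $\pi/2-\zeta$ | $\pi/2-\zeta$ | $4\zeta$ |

Each prescribed point lies in the closure of $P_1$. A block is therefore a trap with probability at least $p_0^M$, for a constant $p_0>0$. There are $B=\lfloor m/(L+3)\rfloor$ independent blocks. By Chernoff's bound, every $i$ has at least $p_0^MB/2$ traps, except with probability $M\exp(-p_0^MB/8)$. For $m<L+3$ the theorem is vacuous if $c$ is small.

It thus suffices to show that each trap always contains an edge at distance at least $\min(\lambda,1/(4L))$ from its value in $\boldsymbol\delta^j$. We allow initial errors and weight perturbations of size $\eta$.

*Step 2: a rigid cluster.* The closing edges of the buffers, together with the extra edges of the buffers and the key cycle, form a tree $T$ with more than $L$ nodes. Its weights are at least $1/(2\eta)$. All other edges that meet $T$ have weights bounded independently of $L$ and $\eta$.

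Lift the phases on $T$ so that they are initially close. Let $\bar\theta$ be their mean, and put $Q=\sum_{k\in T}(\theta_k-\bar\theta)^2$. While $Q\le1$, the spectral gap of $T$ gives
$$\dot Q\le-c'Q/\eta+C'\sqrt Q,$$
with $c',C'>0$ independent of $\eta$. Hence all phases on $T$ equal $\bar\theta+o(1)$ at all times.

*Step 3: an energy barrier in the buffers.* Each buffer has three phases $\vartheta_1,\vartheta_2,\vartheta_3$ outside $T$. Define
$$\Pi_\ell=\tfrac14\big[\cos(\vartheta_1-\bar\theta)+\cos(\vartheta_2-\vartheta_1)+\cos(\vartheta_3-\vartheta_2)+\cos(\bar\theta-\vartheta_3)\big],\qquad W=4\sum_{\ell=1}^L\Pi_\ell.$$
These four edges have weights $1+o(1)$, so
$$\dot\vartheta=\nabla_\vartheta W+o(1),\qquad |T|\,\dot{\bar\theta}=\partial_{\bar\theta}W+F+o(1).$$
The force $F$ comes from the first guard and the key cycle. It satisfies $|F|\le F_0$, with $F_0$ independent of $L$ and $\eta$. For small $\eta$ it follows that
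$$\dot W\ge\|\nabla_\vartheta W\|^2+\frac L2\dot{\bar\theta}^{\,2}-\frac{F_0^2}L. \tag{9}$$

We have $\Pi_\ell=\cos\beta_1\cos\beta_2\cos\beta_3$ in the coordinates
$$\beta_1=\tfrac12(\vartheta_2-\bar\theta),\qquad \beta_2=\tfrac12(\vartheta_3-\vartheta_1),\qquad \beta_3=\tfrac12(\vartheta_1+\vartheta_3-\vartheta_2-\bar\theta).$$
For fixed $\bar\theta$ this is an invertible affine change of variables. The inequality of arithmetic and geometric means gives
$$\|\nabla_\beta\Pi_\ell\|^2\ge3|\Pi_\ell|^{4/3}\big(1-|\Pi_\ell|^{2/3}\big)\ge c\operatorname{dist}(\Pi_\ell,\mathbb Z)^{4/3}.$$
If $1\le|W|\le3$, then $\sum_\ell\operatorname{dist}(\Pi_\ell,\mathbb Z)\ge1/4$. Hölder's inequality then yields $\|\nabla_\vartheta W\|^2\ge cL^{-1/3}$, with an absolute constant $c$. For large $L$, (9) makes $\dot W$ positive throughout this range.

Since $W(0)=o(1)$, we always have $W>-2$. Let $t_*\le\infty$ be the first time at which $W=2$. Then $W\ge2$ for all $t\ge t_*$. At each such time, one of the $4L$ edges appearing in $W$ has $\cos\delta_e\ge1/(2L)-o(1)$, whereas $\cos\delta_e^j=o(1)$. This proves the required separation for $t\ge t_*$.

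*Step 4: before $t_*$ the cluster moves slowly.* Take $L\ge F_0^2$. Integrating (9) gives
$$\int_s^t\dot{\bar\theta}^{\,2}\le\frac{2(4+t-s)}L\qquad(0\le s<t<t_*).$$
Thus $|\bar\theta(t)-\bar\theta(s)|\le\rho(1+t-s)$, where $\rho=3/\sqrt L$. The function
$$\theta_*(t)=\inf_{0\le s<t_*}\big(\bar\theta(s)+\rho|t-s|\big)$$
is therefore $\rho$-Lipschitz and within $\rho$ of $\bar\theta$ on $[0,t_*)$.

*Step 5: an invariant region for the key cycle.* Let $\vartheta_1,\dots,\vartheta_4$ now be the phases of the key cycle outside $T$. Put
$$y_0=\theta_*-\vartheta_4,\qquad y_1=\vartheta_1-\theta_*,\qquad y_2=\vartheta_2-\vartheta_1,\qquad y_3=\vartheta_3-\vartheta_2,$$
with lifts initially near the values of pattern $i$. Write $\Sigma=y_0+y_1+y_2+y_3$. Set $f_e=a_e\sin y_e$ for $e\le3$, and $f_4=-a_4\sin\Sigma$. Up to errors that become arbitrarily small for large $L$ and then small $\eta$,
$$\dot y_0=-f_0+f_4+G,\qquad \dot y_1=f_2-f_1,\qquad \dot y_2=f_1-2f_2+f_3,\qquad \dot y_3=f_2-2f_3+f_4.$$
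Here $G$ is due to the second guard, and $|G|\le n_c$. Up to such errors, $(a_0,a_1,a_2,a_3,a_4)$ is a convex combination of
$$A=(\csc12\lambda,\sec4\lambda,\sec4\lambda,\sec4\lambda,1),\qquad A'=(\csc4\zeta,\sec\zeta,\sec\zeta,\sec\zeta,\sec\zeta).$$
The initial state lies in the interior of the region
$$|y_0|\le1,\qquad |y_1|\le\tfrac\pi2-\lambda,\qquad |y_2|\le\tfrac\pi2-2\lambda,\qquad |y_3|+\lambda^3(1-\cos y_0)\le\tfrac\pi2-3\lambda.$$

We show that the field points strictly inward on every face, with a margin that depends only on $\lambda$ and $\zeta$. This margin absorbs the errors. By linearity it suffices to check $A$ and $A'$, and by the symmetry $(y,G)\mapsto(-y,-G)$ it suffices to check the positive faces. On the first three faces, respectively,
$$\begin{aligned}
\dot y_0&\le-\csc(12\lambda)\sin1+n_c+2<0,\\
\dot y_1&\le a_1(\cos2\lambda-\cos\lambda)<0,\\
\dot y_2&\le a_1(\cos\lambda-2\cos2\lambda+\cos3\lambda)<0.
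\end{aligned}$$
On the last face, $\sin y_3\ge\cos3\lambda-\lambda^3$. The derivative of the constraint is at most
$$\dot y_3-\lambda^3a_0\sin^2y_0+(n_c+2)\lambda^3. \tag{10}$$
Whenever $f_4\le a_1\cos4\lambda$, this expression is at most
$$a_1(\cos2\lambda-2\cos3\lambda+\cos4\lambda)+O(\lambda^3)=-\lambda^2+O(\lambda^3)<0.$$
For the weights $A$, the condition $f_4\le1=a_1\cos4\lambda$ always holds. For $A'$ there are three cases.

- If $y_2<0$, then $\dot y_3<-1/2$, so (10) is negative.
- If $|y_0|\ge2\lambda$, the term $-\lambda^3\csc(4\zeta)\sin^2y_0$ makes (10) less than $-1$ for small $\zeta$.
- If $y_2\ge0$ and $|y_0|\le2\lambda$, then $-5\lambda\le\Sigma\le3\pi/2-4\lambda$. Hence $f_4\le a_1\cos4\lambda$, and the bound above applies.

The state thus stays in the region on $[0,t_*)$. There $|y_3|\le\pi/2-3\lambda$, while every other memory has the value $\pi/2-\zeta+O(\eta)$ on edge $3$. The distance between them is at least $\lambda$, which completes the proof. ∎

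### Proof of Lemma 4.2

Any $n_c-1$ coordinates of $x$ have a bounded joint density.

*Part 1.* Put $q=4w$. The deficits are uniform on the simplex with sum $\pi/2$, so $\Pr[x_e<s]=(2s/\pi)^q$ for $s\le\pi/2$. This gives the tail of the weights.

The second largest deficit satisfies $d_q\le\pi/4$, and hence $z(x)\ge d_q/3$. Thus $\mu(x)<t$ implies $d_q\sqrt{d_2d_3}\le Ct$. The volume of $\{0\le d_1\le d_2\le d_3:\ d_2d_3\le\tau^2\}$ is
$$\frac12\int_0^\infty\min(s,\tau^2/s)^2\,ds\le\tau^3.$$
Integrating over $d_q=r$ and the $q-4$ intermediate deficits gives
$$\Pr[\mu(x)<t]\le C\int_0^{\pi/2}r^{q-4}\min(r,t/r)^3\,dr.$$
The integral is $O(t^2)$ for $q=4$ and $O(t^3)$ for $q\ge8$.

*Part 2.* The upper tail of the weights follows from the bounded density. The point with $x_2=0$ and all other coordinates equal to $2\pi w/(n_c-1)$ lies in the relative interior of a facet of $P_w$. Near it, $\csc x_1\le2n_c$, and a slab of width $c/t$ along the facet gives the lower tail.

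If $z(x)<s$, then at least $n_c-2\ge4$ coordinates lie within $Cs$ of $\{0,\pi/2\}$. This has probability $O(s^4)$. Similarly, $\Pr[d_2<s]=O(s^2)$. Finally, $\mu(x)<t$ implies $z(x)<t^{1/3}$ or $d_2<4n_ct^{2/3}$, and both events have probability $O(t^{4/3})$.

*Part 3.* Set $x_1=x_2=x_3=\pi/2$ and give the other coordinates the common value $(4w-3)\pi/(2n_c-6)$. This value lies in $(0,\pi/2-1/n_c)$, so the critical patterns near this point occupy volume at least $cd^3$. For $n_c=5$, the four deficits on $I=\{1,2,3,4\}$ are free coordinates, and restricting them to $(0,d)$ gives volume $cd^4$. ∎
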